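# Gradient Sparsification Without Multi-Round Leakage: Fundamental Limits for Secure Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparsification lowers the cost of secure aggregation, but can expose individual gradients over multiple rounds. We show that hiding the selected coordinates does not remove this leakage. We then determine the price of revealing nothing beyond the sums of the uncompressed gradients. We consider unbiased, non-interactive sparsification of norm-bounded gradients in dimension $d\ge N$. All $N$ users participate and send $K\le d/4$ entries on average, and $T$ of them collude with the server. We construct BandSparse, whose aggregate is distributed exactly as the true sum plus input-independent noise when $K>(T+1)d/N$. Far above this threshold, its normalized mean squared error is $(1+o(1))d/(NK)$, which matches non-private rand-$K$ as $K/d\to0$. A converse shows that the threshold is sharp: if $T\to\infty$, $T=o(N)$ and $K\sim\kappa(T+1)d/N$, the optimal error under perfect privacy tends to $\max\{1/\kappa-1,0\}$. For a static coalition of size $T\le N/2$ and a failure probability $\delta\le1/(4N)$, the factor $T+1$ in the threshold drops to $O(\log(1/\delta))$, for any number of rounds. Finally, perfect privacy with a strict cap of $K$ entries forces an error of at least $d/K-1$.**

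***Index Terms*— Federated learning, secure aggregation, gradient sparsification, multi-round privacy, dithering.**

## I. Introduction

Secure aggregation (SA) allows a server to add the gradients of $N$ users without observing them individually [1]. Sparsification reduces the communication by letting each user contribute only $K$ of its $d$ gradient entries. When users sparsify independently, their errors average out, and the error of the mean decreases as $1/N$.

Sami and Güler [2] discovered that the two techniques interact badly. A server that knows the selected coordinates can combine several rounds and solve for individual gradients. Their protocol, TinySecAgg, hides the coordinates and provably reveals only the sum of the sparsified gradients.

That sum, however, is not a noisy function of the sum of the original gradients. Its distribution depends on how the total is divided among the users. Giving every user the same coordinates removes this dependence, but increases the worst-case error by a factor of $N$. We ask whether one can keep both the accuracy of independent sparsification and the privacy of uncompressed SA.

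The answer is governed by $n=NK/d$, the average number of users per coordinate, and by an effective collusion level $m$. For perfect privacy, $m=T+1$. For failure probability $\delta$ and $T\le N/2$, we have $m\le\log_2(1/\delta)$. Our results concern unbiased, non-interactive sparsifiers with norm-bounded inputs, full participation, $d\ge N$, and an expected load $K\le d/4$. The contributions are as follows.

1) We show that rand-$K$ with error accumulation reveals all gradients, up to relabeling, even when the coordinates are hidden. This holds for a frozen model, generic gradients and exact arithmetic.

2) We construct BandSparse, whose entire training transcript can be simulated from the uncompressed sums, also under error accumulation. Its error is $(1+o(1))/n$ when $n/m\to\infty$.

3) We prove a converse for every sparsifier in the model. The optimal error is $\Theta(1/n)$ for $n\ge4m$, and $\Theta(m/n)$ for $n$ below a constant multiple of $m$. For perfect privacy with $T\to\infty$ and $T=o(N)$, we obtain the exact limiting curve.

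4) We show that, under perfect privacy and a strict cap on the number of entries, one mask shared by all users is exactly optimal.

## II. Related Works

Multi-round attacks based on varying participation appear in [3], [4], and affect uncompressed SA as well. The leakage caused by sparsification was identified in [2], and occurs even with full participation. Coordinate hiding was extended to top-$K$ supports in [5]. The privacy conditions of [2] and [5] are conditioned on the sparsified aggregate, so they do not constrain what that aggregate reveals. The information in the uncompressed aggregate, which is our benchmark, is studied in [6].

Linear compression with a common matrix commutes with summation and is therefore used with SA [7], [8]. Its worst-case error does not average out over the users. Sparsification with magnitude-dependent probabilities [9] does average out, but has input-dependent variance. Reference [10] combines coordinate sampling with differential privacy, where the privacy loss accumulates over rounds.

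The closest construction that we know is due to Hegazy, Leluc, Li and Dieuleveut [11]. They obtain a prescribed distribution for the aggregate quantization error by subtractive dithering. That distribution is averaged over a dither known to the server. Our guarantee holds conditionally on all randomness known to the server and the colluders.

Our construction uses two classical ideas. Band-limited densities are central to quantization theory [12], and distinct distributions can coincide after convolution with such a density [13, Ch. XV]. Independent noise is used to turn moment comparisons into distributional comparisons in [14]. To our knowledge, the sparse construction and the converse bounds below are new.

## III. Problem Formulation

Throughout, we assume

$$N\ge4,\quad d\ge N,\quad 0\le T\le N-2,\quad 0<K\le d/4,\quad 0\le\delta\le\tfrac1{4N}.$$

We write $n\triangleq NK/d$ and $\mathcal B\triangleq\{\mathbf u\in\mathbb R^d:\|\mathbf u\|^2\le d\}$, where the radius is a normalization. The Fourier transform is $\hat\mu(\xi)=\int e^{\iota\xi y}\mu(dy)$, with $\iota^2=-1$. The constant $c$ and all implied constants are absolute.

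### A. Sparsifiers

A *sparsifier* consists of measurable randomized maps $C_1,\dots,C_N$ from $\mathcal B$ to $\mathbb R^d$. They may use a fresh public coin $R$, which is independent of the inputs and known to the server. Given $R$, their outputs are independent and have finite second moments. We require unbiasedness, $\mathbb E\,C_i(\mathbf u)=\mathbf u$.

The sparsifier has *load* $K$ if $\mathbb E\sum_i\|C_i(\mathbf u_i)\|_0\le NK$ for all inputs in $\mathcal B$. Its *distortion* is

$$D\triangleq\sup_{\mathbf u_1,\dots,\mathbf u_N\in\mathcal B}\ \frac1d\,\mathbb E\Big\|\frac1N\sum_{i}\big(C_i(\mathbf u_i)-\mathbf u_i\big)\Big\|^2 .$$

Rand-$K$, scaled by $d/K$, has $D=(d/K-1)/N$ with independent masks and $D=d/K-1$ with a common mask.

In round $t$, user $i$ computes a gradient $\Delta_i^t$ from its data, its sampling randomness and the models received so far. It contributes $\mathbf x_i^t=C_i(\mathbf u_i^t)$. Either $\mathbf u_i^t=\Delta_i^t$, or, for a sparsifier defined on all of $\mathbb R^d$, the users apply error accumulation with a public factor $\lambda\in(0,1]$:

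$$\mathbf u_i^t=\lambda(\Delta_i^t+\mathbf e_i^{t-1}),\qquad \mathbf e_i^t=\Delta_i^t+\mathbf e_i^{t-1}-\mathbf x_i^t,\qquad \mathbf e_i^0=\mathbf 0. \tag{1}$$

### B. Threat Model

The server and a fixed coalition $\mathcal T$ of at most $T$ users are honest but curious, and no user drops out. An ideal coordinate-hiding aggregator reveals only $\sum_i\mathbf x_i^t$. The adversaries thus learn the aggregate of the honest set $[N]\setminus\mathcal T$.

*Definition 1:* A set $\mathcal H$ is *protected* if, for every value of $R$, the conditional law of $\sum_{i\in\mathcal H}C_i(\mathbf u_i)$ depends on the inputs only through $\sum_{i\in\mathcal H}\mathbf u_i$. A sparsifier is *$(T,\delta)$-private* if $[N]$ is protected, and $[N]\setminus\mathcal T$ is protected for at least a $1-\delta$ fraction of the sets $\mathcal T$ of size $T$.

Privacy is *perfect* when $\delta=0$. We require exact equality of laws because repeated rounds on a frozen model amplify any fixed difference.

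The fraction of $T$-sets that contain $k$ given users is $\pi_k\triangleq\binom Tk/\binom Nk$. Define

$$m\triangleq\min\{k:\pi_k\le2\delta\},\qquad \bar m\triangleq\min\{k:N\pi_k\le\delta\}.$$

Since $\pi_{2k}\le\pi_k^2$ whenever $2k\le N$, and $4\delta^2\le\delta/N$, we have

$$1\le m\le\bar m\le\min\{2m,T+1\}.$$

If $\delta=0$, then $m=\bar m=T+1$. If $T\le N/2$, then $\pi_k\le2^{-k}$, so $m\le\log_2(1/\delta)$.

Our question is the following.

- What is the infimum $D^*$ of the distortion over $(T,\delta)$-private sparsifiers with load $K$?

## IV. Reconstruction From Coordinate-Hidden Aggregates

We first examine the training rule of [2], which is (1) with $\lambda=1$ and unscaled rand-$K$. As in the attack of [2], the model is frozen, so $\Delta_i^t=\Delta_i$. We assume exact arithmetic.

*Proposition 1 (Reconstruction):* Let $p=K/d$. Suppose that $\Delta_1(\ell),\dots,\Delta_N(\ell)$ are linearly independent over $\mathbb Q$ for each $\ell$. From $J$ aggregates alone, the server can recover the set of vectors $\{\Delta_1,\dots,\Delta_N\}$ with probability at least

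$$1-Nd\,e^{-\lfloor J/2\rfloor p^2(1-p)^{N-1}}-N^de^{-pJ/2}.$$

*Proof:* Entry $\ell$ of the aggregate in round $t$ is $\sum_ia_i^t(\ell)\Delta_i(\ell)$. The integer $a_i^t(\ell)$ is zero if user $i$ does not select $\ell$. Otherwise, it is the number of rounds since the previous selection, or since round $0$.

The value $\Delta_i(\ell)$ itself is observed if user $i$ selects $\ell$ in two consecutive rounds and nobody else selects it in the second. This has probability $p^2(1-p)^{N-1}$, independently over disjoint pairs of rounds. Hence all $Nd$ values are observed, except with the first error probability in the statement.

By rational independence, each observation has a unique coefficient vector. The values $\Delta_i(\ell)$ are therefore exactly the nonzero observations at $\ell$ that are not sums of two or more nonzero observations, with repetition allowed. Expanding the observations in these values reveals the rounds in which each value was selected.

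It remains to link the coordinates. Choose one value at each coordinate, and call the choice *balanced* if exactly $K$ of these values are selected in every round. Each true gradient is balanced.

Any other choice takes some coordinate $\ell$ from a user $i$ and some $\ell'$ from another user. Swapping entries $\ell,\ell'$ of the mask of user $i$ preserves its law. The swap changes the count whenever the two entries differ, which has probability at least $2p(1-p)$. Thus the choice fails in each round with probability at least $p(1-p)\ge p/2$. A union bound over the $N^d$ choices finishes the proof. □

This is an identifiability result, and we make no claim of efficiency. It is consistent with the privacy theorem of [2], because it uses only the aggregates that the theorem allows the server to learn.

## V. The BandSparse Framework

The framework has parameters $s\in(0,N]$, $\epsilon\in(0,1]$ and $\alpha\in(0,1]$.

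### A. Offline Phase

The users are relabeled once by a public uniformly random permutation. Coordinate $\ell$ is assigned the committee

$$\mathcal G_\ell\triangleq\{(\ell-1)\bar m+1,\dots,\ell\bar m\}\pmod N .$$

We fix three functions on $\mathbb R$.

- The density $\rho(y)=\frac{3}{8\pi}\big(\frac{\sin(y/4)}{y/4}\big)^4$ has variance $12$, and $\hat\rho$ vanishes outside $(-1,1)$.
- The density $g$ is the convolution of $\rho$ with the uniform law on $[-1,1]$. Its variance is below $13$, and $(1+|y|)^4g(y)$ is bounded away from zero.
- The function $\psi$ is a real, even Schwartz function with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$.

By the rapid decay of $\psi$, there is an absolute constant $c_0\ge2$ such that

$$|\psi''(y-z)|,\ |\psi'''(y-z)|\le c_0\,g(y)\qquad\text{for all }y\in\mathbb R,\ |z|\le1. \tag{2}$$

Set

$$\sigma^2\triangleq\frac{(1+2\epsilon)N}{s},\quad L\triangleq\frac{\sigma^2}{\sqrt\epsilon},\quad \Lambda\triangleq\frac{c_0L}{\epsilon},\quad \eta\triangleq\frac{c_0\sigma^2L}{\Lambda^3}=\frac{\epsilon\sigma^2}{\Lambda^2}.$$

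Then $1<\sigma<L\le\Lambda/2$ and $\eta\le\epsilon/\sigma^2<1$. For a function $f$, write $f_\Lambda(y)=f(y/\Lambda)/\Lambda$.

### B. Online Phase

Each user processes every entry $x$ of its input independently, in three steps.

*1) Sampling with constant variance:* Define a random variable $B_x$ as follows.

- If $|x|<\sqrt\epsilon$, then $B_x=x\pm L$ with probabilities $\frac{\sigma^2\pm Lx}{2L(L\pm x)}$, and $B_x=0$ otherwise.
- If $\sqrt\epsilon\le|x|\le\sigma$, then $B_x=x+\sigma^2/x$ with probability $\frac{x^2}{x^2+\sigma^2}$, and $B_x=0$ otherwise.
- If $|x|>\sigma$, then $B_x=x\pm\sigma$ with equal probabilities.

Let $\nu_x$ be the law of $B_x-x$.

*2) Rare correction:* Define

$$f_x\triangleq\eta\,g_\Lambda+(1-\eta)(\nu_0-\nu_x)*\psi_\Lambda . \tag{3}$$

With probability $1-\eta$, set $Q(x)=B_x$. Otherwise set $Q(x)=x+Y$, where $Y$ has density $f_x/\eta$.

*3) Band limiting:* At coordinate $\ell$, a member of $\mathcal G_\ell$ outputs $Q(x)+W$, where $W$ is a fresh private sample from $\rho_\Lambda$. Every other user outputs $Q(x)$.

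If $\alpha<1$, all users then apply a common public mask. It keeps each coordinate independently with probability $\alpha$ and scales it by $1/\alpha$. This last step is needed only for small loads.

## VI. Discussion

The variance of rand-$K$ is proportional to $x^2$, so its aggregate reveals the sum of the squared inputs. Step 1 makes the variance constant. The error laws for different inputs then agree to second order at low frequencies, and a rare correction suffices to make them agree exactly on $[-1/\Lambda,1/\Lambda]$.

Step 3 erases all remaining frequencies. Characteristic functions multiply under aggregation, so one honest sample of $W$ does this for all users at once. Its cost is paid $\bar m$ times per coordinate, rather than $N$ times.

The converse shows that something like a committee is unavoidable. If few users have vanishing characteristic functions at a frequency, a coalition can contain them all. The other factors can then be cancelled from the privacy identity. When this is possible on a set of frequencies of sufficient density, a user that is nearly always silent on typical inputs must be nearly always silent on all inputs. Such a user conveys little about that coordinate.

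## VII. Theoretical Analysis

*Lemma 1 (Scalar Sparsifier):* For every $x\in\mathbb R$, the function $f_x/\eta$ is a probability density, and

$$\mathbb P(Q(x)\ne0)\le(x^2+2\epsilon)/\sigma^2 .$$

On $|\xi|\le1/\Lambda$, the characteristic function of $Q(x)-x$ equals a function $\varphi(\xi)$ that does not depend on $x$. This error has mean zero and a variance $\bar\sigma^2\in[\sigma^2,(1+13\epsilon)\sigma^2]$ that does not depend on $x$.

*Proof:* See App. A. □

*Theorem 1 (Privacy):* For every labeling, BandSparse is $(T,\delta)$-private. Moreover, fix a coalition of at most $T$ users before the relabeling, and let $\mathcal H$ be its complement. With probability at least $1-\delta$ over the relabeling, both of the following hold.

1) For all inputs in $\mathbb R^d$, the honest aggregate before the public mask is $\sum_{i\in\mathcal H}\mathbf u_i+\mathbf z$, where the law of $\mathbf z$ does not depend on the inputs.

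2) The adversaries' view can be simulated exactly from the uncompressed sums $\sum_{i\in\mathcal H}\Delta_i^t$. This holds for any number of rounds and any adaptive choice of models, with or without (1).

*Proof:* There are at most $N$ distinct committees. Hence at most a fraction $N\pi_{\bar m}\le\delta$ of the $T$-sets contain a committee, and this fraction is no larger for smaller sets.

Suppose that $h_\ell=|\mathcal H\cap\mathcal G_\ell|\ge1$ for every $\ell$. The error of the honest aggregate at coordinate $\ell$ has characteristic function

$$\hat\rho(\Lambda\xi)^{h_\ell}\,\varphi(\xi)^{|\mathcal H|}\ \text{ for }|\xi|\le1/\Lambda,\qquad 0\ \text{ otherwise}. \tag{4}$$

The coordinates are independent, which proves the first claim. The public mask acts on the aggregate, so $\mathcal H$ is protected. The same argument applies to $[N]$.

For the second claim, let $\mathbf y^t$ be the honest aggregate. Summing (1) over $\mathcal H$ gives

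$$\sum_{i\in\mathcal H}\mathbf u_i^t=\lambda\Big(\sum_{\tau\le t}\sum_{i\in\mathcal H}\Delta_i^\tau-\sum_{\tau<t}\mathbf y^\tau\Big).$$

The simulator computes this vector, or uses the current uncompressed sum if there is no error accumulation. It adds a fresh copy of $\mathbf z$ and applies the mask. By the first claim, this is the correct conditional law of $\mathbf y^t$, even given all private states. Induction on $t$ completes the proof. □

*Theorem 2 (Load and Distortion):* BandSparse has load $\alpha(s+\bar m)d/N$, and

$$1+D\le\frac{1+D_0}{\alpha},\qquad D_0\triangleq\frac{1+41\epsilon}{s}+\frac{108\,c_0^2\,\bar m}{\epsilon^3s^2}.$$

*Proof:* First let $\alpha=1$. By Lemma 1, Steps 1 and 2 produce at most $Nd(1+2\epsilon)/\sigma^2=sd$ nonzero entries in expectation. Step 3 adds at most $\bar md$. The distortion is

$$\bar\sigma^2/N+12\bar m\Lambda^2/N^2\le D_0,$$

because $(1+2\epsilon)(1+13\epsilon)\le1+41\epsilon$ and $\Lambda^2\le9c_0^2N^2/(\epsilon^3s^2)$.

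The mask multiplies the load by $\alpha$. For a mean input $\bar{\mathbf u}\in\mathcal B$, it gives mean squared error at most $(\|\bar{\mathbf u}\|^2+dD_0)/\alpha-\|\bar{\mathbf u}\|^2$. This is largest when $\|\bar{\mathbf u}\|^2=d$. □

*Theorem 3 (Converse):* Every sparsifier with load $K$ has $D\ge1/(4n)$. If it is $(T,\delta)$-private, then also

$$1+D\ \ge\ \frac mn\cdot\frac{1}{1+c\,(m/N)^{1/6}} . \tag{5}$$

*Proof:* See App. C. □

We can now state the main result.

***Theorem 4 (Optimal Trade-Off):*** Under the assumptions of Section III:

1) If $n\ge2\bar m$, then
$$\frac1{4n}\le D^*\le\frac{1+c\,(\bar m/n)^{1/4}}{n}.$$

2) If $n\le2\bar m$, then $1+D^*=\Theta(m/n)$. In particular, $D^*=\Theta(m/n)$ when $n/m$ is below a sufficiently small absolute constant.

3) If $\delta=0$, $T\to\infty$, $T/N\to0$ and $n/(T+1)\to\kappa\in(0,\infty)$, then
$$D^*\to\max\{1/\kappa-1,\ 0\}.$$

*Proof:* All lower bounds follow from Theorem 3. For the upper bounds, apply Theorem 2 with the following parameters.

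In case 1, take $\alpha=1$, $s=n-\bar m$ and $\epsilon=(\bar m/n)^{1/4}$. Then $1/s\le(1+2\epsilon^4)/n$ and $\bar m/(\epsilon^3s^2)\le4\epsilon/n$.

In case 2, take $s=\bar m$, $\epsilon=1$ and $\alpha=n/(2\bar m)$. Then $D_0=O(1)$ and $1/\alpha\le4m/n$.

In case 3, we have $\bar m=m=T+1$. Take $s=m^{2/3}$, $\epsilon=1$ and $\alpha=\min\{1,n/(m+s)\}$. Then $D_0\to0$ and $\alpha\to\min\{1,\kappa\}$. □

*Remark 1:* Case 1 uses no per-round public coin. Without such a coin, its leading constant is optimal as $K/d\to0$, even if privacy is not required. On all-ones inputs, an entry sent with probability $q$ has variance at least $1/q-1$. Convexity then gives $D\ge(1-K/d)/n$.

It is essential that the load is measured in expectation.

*Theorem 5 (Strict Cap):* Let $K$ be an integer. Suppose that $[N]$ is protected and that some user never outputs more than $K$ nonzero entries. Then $D\ge d/K-1$. A common rand-$K$ mask attains this bound and protects every set.

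*Proof:* See App. D. □

*Remark 2:* A cap has only an exponentially small statistical cost. For inputs in $\mathcal B$, a user's support size in BandSparse is a sum of independent indicators with mean at most $K+1$. Suppose that a user sends zero whenever this size exceeds $(1+\theta)(K+1)$, where $0<\theta\le1$. By the Chernoff bound, a $J$-round transcript changes by at most $NJe^{-\theta^2K/3}$ in total variation. With the finite-field version in App. B, the outputs can be padded to a fixed size and passed to an aggregator for data-dependent supports, such as that of [5].

*Remark 3:* Error accumulation preserves sparsity. Let $\alpha=1$, $\lambda=1/\bar\sigma^2$ and $\Delta_i^t\in\mathcal B$. Unrolling (1) gives

$$\mathbf u_i^t=\lambda\sum_{\tau\le t}(1-\lambda)^{t-\tau}\Delta_i^\tau-\lambda\sum_{\tau<t}(1-\lambda)^{t-1-\tau}(\mathbf x_i^\tau-\mathbf u_i^\tau).$$

The first term lies in $\mathcal B$. Outside the user's committee coordinates, the second is a sum of martingale differences with mean square at most $\lambda\bar\sigma^2=1$ per entry. The expected squared norm on these coordinates is thus at most $4d$. By Lemma 1, the load bound grows by a factor of at most four.

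## VIII. Conclusion

Sparsified SA can match both the privacy of uncompressed SA and the order of accuracy of independent sparsification. Within our model, this is possible when the number of users per coordinate exceeds a constant multiple of the effective collusion level. Well below that level, the error must grow by a factor of the same order as the collusion level.

We have not optimized the constants or run training experiments. The converse does not cover interactive compression or secret randomness shared among users. Combining error accumulation with dropouts also remains open.

## Appendix A: Proof of Lemma 1

The probabilities in the first case of Step 1 are nonnegative, since $L|x|<\sigma^2$. They sum to

$$\frac{\sigma^2-x^2}{L^2-x^2}\le\frac{\sigma^2}{L^2}=\frac{\epsilon}{\sigma^2}.$$

In the other two cases, $\mathbb P(B_x\neq0)\le x^2/\sigma^2$. Adding $\eta\le\epsilon/\sigma^2$ gives the sparsity bound.

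Direct substitution shows that, in each case, $\nu_x$ has mean zero, variance $\sigma^2$, and support in $[-L,L]$. Its third absolute moment is therefore at most $L\sigma^2$.

Expand $\psi_\Lambda(y-z)$ to second order in $z$ and integrate against $\nu_0-\nu_x$. The polynomial terms cancel, so (2) gives

$$|(\nu_0-\nu_x)*\psi_\Lambda(y)|\le2\cdot\frac{L\sigma^2}{6}\cdot\frac{c_0}{\Lambda^3}\,g_\Lambda(y)=\frac\eta3\,g_\Lambda(y).$$

Thus $f_x\ge0$. Its integral is $\eta$, because $\nu_0-\nu_x$ has total mass zero.

For $|\xi|\le1/\Lambda$, we have $\hat\psi_\Lambda(\xi)=1$. The characteristic function of the error is then

$$(1-\eta)\hat\nu_x+\hat f_x=(1-\eta)\hat\nu_0+\eta\,\hat g_\Lambda\triangleq\varphi .$$

Differentiating at zero gives mean zero and variance $(1-\eta)\sigma^2+\frac{37}{3}\epsilon\sigma^2$. This lies in the stated interval, since $\eta\le\epsilon$. □

## Appendix B: Finite-Field Representation

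Fix a step $0<h\le\sigma\sqrt{L/\Lambda}$. Replace $B_x$ by its unbiased stochastic rounding to $h\mathbb Z$, which leaves zero unchanged. The new error law $\nu_x$ has mean zero, variance in $[\sigma^2,\sigma^2+h^2/4]$, and support in $[-2L,2L]$. The expansion in App. A now gives

$$|(\nu_0-\nu_x)*\psi_\Lambda|\le c_0\Big(\frac{h^2}{8\Lambda^2}+\frac{5L\sigma^2}{6\Lambda^3}\Big)g_\Lambda\le\eta\,g_\Lambda .$$

Hence (3) is still nonnegative.

Let the correction branch assign mass $hf_x(y-x)$ to each $y\in h\mathbb Z$, and let $W$ have masses $h\rho_\Lambda(y)$. Both $F=f_x$ and $F=\rho_\Lambda$ are continuous, decay as $O(y^{-4})$, and have spectrum in $[-2/\Lambda,2/\Lambda]\subset(-\pi/h,\pi/h)$. Poisson summation yields

$$\sum_{y\in h\mathbb Z}hF(y-x)e^{\iota\xi y}=e^{\iota\xi x}\hat F(\xi)\qquad\text{for }|\xi|\le\pi/h .$$

The total masses are therefore correct. On this interval, the characteristic function of an entry of the honest aggregate is $e^{\iota\xi S}$ times (4), where $S$ is the sum of the inputs at that entry. A law on $h\mathbb Z$ is determined by this interval, so it depends only on $S$.

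Protection and the simulation in Theorem 1 follow as before, with the simulator sampling from this law. The load bound is unchanged, and the upper bound on $\bar\sigma^2$ increases by $h^2/4$.

Finally, divide by $h$ and reduce modulo a prime, leaving the factor $1/\alpha$ to the server. The result is a function of the aggregate, so privacy is preserved. Accuracy is affected only if the aggregate wraps around.

## Appendix C: Proof of Theorem 3

We may assume $D<\infty$.

### A. The Bound Without Privacy

Draw the inputs independently and uniformly from $\{\pm1\}^d$. For one user and one coordinate, let $U$ be the input entry and $X$ the output entry. Put $V=\operatorname{Var}(X|R)$ and $q=\mathbb P(X\ne0|R)$.

Unbiasedness gives $\mathbb E\operatorname{Cov}(X,U|R)=1$, so $\mathbb E\operatorname{Var}(X-U|R)=\mathbb EV-1$. By conditional independence,

$$N^2dD\ge\sum\mathbb EV-Nd,$$

where the sum runs over all users and coordinates.

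Given $R$, we have $|\mathbb E[U1_{X=0}]|=|\mathbb E[U1_{X\ne0}]|\le q$. Since $|U|\le1$, it follows that $\mathbb E[\mathbb E[U|X]^2]\le\mathbb E|\mathbb E[U|X]|\le2q$. Hence $\operatorname{Cov}(X,U|R)\le\sqrt{2qV}$.

Summing and applying Cauchy–Schwarz gives $(Nd)^2\le2NK\sum\mathbb EV$. Therefore

$$D\ge\frac1N\Big(\frac d{2K}-1\Big)\ge\frac1{4n}.$$

### B. Consequences of Protection

Condition on $R$. For $i\ne j$ and $\mathbf u,\mathbf v,\mathbf u+\mathbf v\in\mathcal B$, compare two input profiles. In the first, users $i,j$ hold $(\mathbf u,\mathbf v)$. In the second, they hold $(\mathbf u+\mathbf v,\mathbf 0)$. All other inputs are zero.

Let $F_i(\mathbf u)$ be either the mean or the variance of one entry of $C_i(\mathbf u)$. Since $[N]$ is protected,

$$F_i(\mathbf u)+F_j(\mathbf v)=F_i(\mathbf u+\mathbf v)+F_j(\mathbf 0).$$

Taking $\mathbf u=\mathbf 0$ shows that $F_i(\cdot)-F_i(\mathbf 0)$ does not depend on $i$. This function is then additive and measurable, hence linear. Consequently,

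$$\mathbb E[C_i(\mathbf u)|R]=A\mathbf u+\mathbf b_i,\qquad V_{i\ell}(\mathbf u)+V_{i\ell}(-\mathbf u)=2V_{i\ell}(\mathbf 0). \tag{6}$$

Here $V_{i\ell}$ is the conditional variance of entry $\ell$, and $A,\mathbf b_i$ depend on $R$.

Let $\mathbf 1_\ell$ be the $\ell$th unit vector. Give all users the input $\pm\sqrt d\,\mathbf 1_\ell$, apply Jensen's inequality to the distortion, and average over the sign. This gives $\mathbb E(A_{\ell\ell}-1)^2\le D$. Together with unbiasedness and the distortion at zero inputs, we obtain

$$\mathbb EA_{\ell\ell}=1,\qquad \mathbb EA_{\ell\ell}^2\le1+D,\qquad \mathbb E\sum_{i,\ell}V_{i\ell}(\mathbf 0)\le N^2dD. \tag{7}$$

Next, let $\phi_{i,\mathbf u}$ be the conditional characteristic function of $C_i(\mathbf u)$, or of one fixed entry. Suppose that $\mathcal H$ is protected, $|\mathcal H|\ge2$, and $\phi_{j,\mathbf 0}(\xi)\ne0$ for all $j\in\mathcal H$. Comparing the same two profiles within $\mathcal H$ and cancelling the other factors gives $\phi_{i,\mathbf u}\phi_{j,\mathbf v}=\phi_{i,\mathbf u+\mathbf v}\phi_{j,\mathbf 0}$ at $\xi$. Use the case $\mathbf u=\mathbf 0$ to eliminate $\phi_{j,\mathbf v}$. For each $i\in\mathcal H$, we get

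$$\phi_{i,\mathbf u}(\xi)\,\phi_{i,\mathbf v}(\xi)=\phi_{i,\mathbf u+\mathbf v}(\xi)\,\phi_{i,\mathbf 0}(\xi)\quad\text{whenever }\mathbf u,\mathbf v,\mathbf u+\mathbf v\in\mathcal B. \tag{8}$$

### C. A Rigidity Lemma

For a bounded measurable function $f$, let $\mathsf M(f)$ be the limit of $\frac1{2t}\int_{-t}^tf$ along a fixed free ultrafilter on the positive integers. The functional $\mathsf M$ is linear, positive and translation invariant. For a set $E$, write $\mathsf M(E)=\mathsf M(1_E)$. Dominated convergence gives, for every law $\mu$,

$$\mathsf M(\hat\mu)=\mu(\{0\}),\qquad \mathsf M(|\hat\mu|^2)=\sum_y\mu(\{y\})^2. \tag{9}$$

*Lemma 2 (Rigidity):* Let $(\mu_{\mathbf u})_{\mathbf u\in\mathcal B}$ be a measurable family of laws on $\mathbb R$. Suppose that their characteristic functions satisfy (8) on a measurable set $E$ with $\mathsf M(E)\ge\gamma>0$. Let $q=\mu_{\mathbf 0}(\mathbb R\setminus\{0\})$, and let $q'$ be the average of $\mu_{\mathbf u}(\mathbb R\setminus\{0\})$ over uniform $\mathbf u\in\mathcal B$. If $q+q'\le\gamma^3/256$, then

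$$\mu_{\mathbf u}(\mathbb R\setminus\{0\})\le\beta\triangleq32q/\gamma^2\qquad\text{for every }\mathbf u\in\mathcal B.$$

*Proof:* Note that $\beta\le\gamma/8\le1/8$. We show that each law has a dominant atom, and then that this atom is at zero.

Fix $\mathbf u$, and let $X,X'$ be independent samples from $\mu_{\mathbf u}$. The function

$$f(\xi)\triangleq\sqrt{1-|\hat\mu_{\mathbf u}(\xi)|^2}=2^{-1/2}\big\|e^{\iota\xi(X-X')}-1\big\|_{L^2}$$

is continuous, even and subadditive, with $f(0)=0$. On $E$, identity (8) with $\mathbf v=-\mathbf u$ gives $|\hat\mu_{\mathbf u}|\ge|\hat\mu_{\mathbf 0}|^2\ge(1-2q)^2$. Hence $f\le\theta\triangleq\sqrt{8q}$ on $E$, and $f\le2\theta$ on $E-E$.

Put $j_0=\lfloor1/\gamma\rfloor$, and suppose that $\sup f>2\theta j_0$. By continuity, there exist $\theta'>2\theta$ and points $\xi_0,\dots,\xi_{j_0}$ with $f(\xi_j)=j\theta'$. For $j\ne j'$, subadditivity gives $f(\xi_j-\xi_{j'})\ge\theta'$. The translates $E+\xi_j$ are therefore disjoint. This contradicts $(j_0+1)\gamma>1$.

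Thus $f^2\le4\theta^2/\gamma^2=\beta$ everywhere. By (9), $\mu_{\mathbf u}$ has an atom of mass at least $1-\beta$, at a unique point $z(\mathbf u)$. In particular, $z(\mathbf 0)=0$ and

$$|\hat\mu_{\mathbf u}(\xi)-e^{\iota\xi z(\mathbf u)}|\le2\beta .$$

Let $w=z(\mathbf u)+z(\mathbf v)-z(\mathbf u+\mathbf v)$. Identity (8) gives $|e^{\iota\xi w}-1|\le8\beta$ on $E$. If $w\ne0$, this inequality defines a periodic set of density $\frac2\pi\arcsin(4\beta)\le4\beta<\gamma$, which cannot contain $E$. So $z$ is additive.

The set $\{z=0\}=\{\mathbf u:\mu_{\mathbf u}(\{0\})>1/2\}$ is measurable, and has positive measure because $q'<1/2$. By Steinhaus' theorem, its difference set contains a neighborhood of the origin. Additivity makes $z$ vanish near the origin. Finally, $z(\mathbf u)=jz(\mathbf u/j)=0$ for a large integer $j$. □

### D. Counting Coordinates

Let $k=\min\{m,\lfloor N/2\rfloor\}$ and $\gamma=\frac1{16}(k/N)^{1/6}$. Given $R$, define $q_{i\ell},q'_{i\ell}$ as in Lemma 2 for entry $\ell$ of user $i$. The load constraint gives

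$$\mathbb E\sum_{i,\ell}q_{i\ell}\le NK,\qquad \mathbb E\sum_{i,\ell}q'_{i\ell}\le NK .$$

Call $\ell$ *heavy* if either of the following holds:

- $\sum_iq_{i\ell}\ge(1-8\gamma)k$;
- at least $\gamma N/2$ users have $q_{i\ell}+q'_{i\ell}>\gamma^3/256$.

By the load constraint, the expected number of heavy coordinates is at most

$$G\triangleq\frac{NK}{(1-8\gamma)k}+\frac{1024K}{\gamma^4}. \tag{10}$$

Fix $R$ and a coordinate $\ell$ that is not heavy. Below, $\phi$ refers to this coordinate. Define

$$Z(\xi)\triangleq\{j:\phi_{j,\mathbf 0}(\xi)=0\},\qquad \Omega\triangleq\{\xi:|Z(\xi)|<k\}.$$

By (9),

$$(1-8\gamma)k>\sum_jq_{j\ell}=\sum_j\mathsf M(1-\operatorname{Re}\phi_{j,\mathbf 0})\ge\mathsf M(|Z|)\ge k\,(1-\mathsf M(\Omega)).$$

Thus $\mathsf M(\Omega)>8\gamma$.

Take $\xi\in\Omega$. Since $|Z(\xi)|<m$, more than a $2\delta$ fraction of all $T$-sets contain $Z(\xi)$. At least half of these sets therefore have a protected complement.

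Choose a uniform $T$-set containing $Z(\xi)$, and then a uniform user outside it. By symmetry, this user is uniform on $[N]\setminus Z(\xi)$, a set of size at least $N/2$. So at least $N/4$ users belong to a protected set of size $N-T\ge2$ that avoids $Z(\xi)$. Each of them satisfies (8) at $\xi$.

Let $E_i$ be the closed set of frequencies at which user $i$ satisfies (8). We have shown that

$$\sum_i\mathsf M(E_i)\ge\frac N4\,\mathsf M(\Omega)>2\gamma N .$$

Hence at least $\gamma N$ users have $\mathsf M(E_i)\ge\gamma$. Since $\ell$ is not heavy, Lemma 2 applies to at least $\gamma N/2$ of them.

Consider such a user $i$. On any input, let $a$ be the mean of its entry and $V$ the variance. Cauchy–Schwarz gives $a^2\le\beta(a^2+V)$, so $a^2\le37q_{i\ell}V/\gamma^2$. Add these inequalities for the inputs $\pm\sqrt d\,\mathbf 1_\ell$ and use (6). This gives

$$d\,A_{\ell\ell}^2\le37\,q_{i\ell}V_{i\ell}(\mathbf 0)/\gamma^2 .$$

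Taking square roots and averaging over these users, we obtain

$$|A_{\ell\ell}|\le\frac{14}{\gamma^2N\sqrt d}\sum_{i\in[N]}\sqrt{q_{i\ell}V_{i\ell}(\mathbf 0)} . \tag{11}$$

Now split $d=\mathbb E\sum_\ell A_{\ell\ell}$ into the heavy coordinates and the rest. Apply Cauchy–Schwarz to each part, using (7), (10) and (11):

$$d\le\sqrt{G\,d\,(1+D)}+\frac{14}{\gamma^2}\sqrt{NKD}.$$

Dividing by $d$ and using $NK=nd$ yields

$$1\le\sqrt{\frac{n(1+D)}k}\left[\sqrt{\frac1{1-8\gamma}+\frac{1024k}{\gamma^4N}}+\frac{14}{\gamma^2}\sqrt{\frac kd}\,\right].$$

Since $d\ge N$, the bracket is $1+O((k/N)^{1/6})$. This proves (5) when $k=m$. Otherwise $m>N/2$ and $k\ge m/2$, so (5) follows after increasing $c$. □

## Appendix D: Proof of Theorem 5

Assume $D<\infty$, condition on $R$, and let $i$ be the capped user. We claim that the matrix $A$ in (6) has at most $K$ nonzero rows.

Suppose instead that $I$ is a set of $K+1$ nonzero rows, and put $j_0=2^{K+1}$. Choose $\mathbf u$ with $j_0\mathbf u\in\mathcal B$ such that $\mathbf a=A\mathbf u$ has no zero entry in $I$. For $S\subseteq I$ and $t>0$, define

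$$\boldsymbol\xi_S\triangleq t\sum_{\ell\in S}\operatorname{sgn}(a_\ell)\mathbf 1_\ell,\qquad \chi_S\triangleq\frac{\phi_{i,\mathbf u}(\boldsymbol\xi_S)}{\phi_{i,\mathbf 0}(\boldsymbol\xi_S)}=1+\iota t\sum_{\ell\in S}|a_\ell|+o(t).$$

For small $t$, we have $\chi_\emptyset=1$ and $\chi_S\neq1$ for every nonempty $S$. Moreover, no user's characteristic function on the zero input vanishes at any $\boldsymbol\xi_S$. So (8), with $\mathcal H=[N]$, gives

$$\phi_{i,j\mathbf u}(\boldsymbol\xi_S)=\phi_{i,\mathbf 0}(\boldsymbol\xi_S)\,\chi_S^{\,j},\qquad 0\le j\le j_0 .$$

The output $\mathbf X=C_i(j\mathbf u)$ always has a zero entry in $I$. Therefore

$$0=\mathbb E\prod_{\ell\in I}\big(1-e^{\iota t\operatorname{sgn}(a_\ell)X_\ell}\big)=\sum_{S\subseteq I}(-1)^{|S|}\phi_{i,\mathbf 0}(\boldsymbol\xi_S)\,\chi_S^{\,j}.$$

Combine these identities using the coefficients of $P(z)=\prod_{S\ne\emptyset}(z-\chi_S)$, whose degree is less than $j_0$. Only the term $S=\emptyset$ survives, so $P(1)=0$. This contradicts $\chi_S\ne1$ and proves the claim.

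By (7) and Cauchy–Schwarz, $d=\mathbb E\sum_\ell A_{\ell\ell}\le\sqrt{Kd(1+D)}$. Hence $D\ge d/K-1$.

A common rand-$K$ mask has exactly this distortion. It is the same linear map for all users given $R$, so it protects every set. □
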